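# How Many Linear Features Does a Backward General Value Function Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy methods such as GenTD evaluate forward and backward general value functions (GVFs) with linear features, and they approach the ground truth when the features are expressive enough. We ask how many features this takes. In a Markov decision process of rank $d$, forward GVFs need $d$ features for all policies and signals together. We show that backward GVFs can need $\varepsilon^{-(\sqrt d-1)}$ features to reach error $\varepsilon$ in the stationary norm. Up to logarithmic factors, this is the exact worst case whenever $d$ is a perfect square. For every other $d$, except possibly $5\le d\le 8$, the exponent is strictly smaller than $\sqrt d-1$. It is $0$ in rank two and $2/3$ in rank three. The strict inequality comes from a rigidity argument, which shows that an extremal model carries a symmetric matrix with an eigenvalue of multiplicity $2(\sqrt d-1)$. In square ranks, measuring the error under the behavior distribution, as GTD does, at least doubles the exponent.

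## 1 Introduction

A **forward GVF** accumulates a signal over the future of a trajectory. A **backward GVF** accumulates it over the past [23]. Examples of the latter include the expected past cost used in anomaly detection and the gradient of the logarithmic stationary distribution [17]. Xu, Yang, Wang and Liang [22] handle both kinds with one off-policy algorithm, GenTD, using linear function approximation. They bound the error of its fixed point by a multiple of the distance from the true GVF to the feature space, in the stationary norm of the target policy.

That guarantee leaves the size of the feature space open. In the forward direction there is a standard answer: if the transition matrix has rank $d$, its left factor supplies $d$ features that serve every policy [14]. One might expect the right factor to do the same for the past. However, the backward Bellman operator divides by the stationary distribution, which changes with the policy and is unknown to an off-policy learner. This leads to the following question.

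- *How many linear features represent the backward GVFs of all policies in an MDP of rank $d$?*

**Our Contributions.** Let $K_d(\varepsilon)$ be the worst-case number of features needed for error $\varepsilon$.

**(a)** For $d\ge9$, we show that $K_d(\varepsilon)\le(Cd^4\log^3(d/\varepsilon)/\varepsilon)^{\sqrt d-1}$. The bound does not depend on the number of states or on the mixing time.

**(b)** We prove a matching lower bound in square ranks. It also rules out any bound polynomial in $d$ and $1/\varepsilon$.

**(c)** We prove that the exponent is strictly below $\sqrt d-1$ for every non-square $d\ge10$, and we determine it exactly for $d\le4$.

**(d)** In square ranks, we show that the exponent is at least twice as large in the behavior norm used by GTD as in the target norm used by GenTD.

**Related Work.** Huang, Chen and Jiang [12] study low-rank MDPs with a known right factor, which they call density features. They model importance weights by ratios of two linear functions and bound the pseudo-dimension of that class. Huang and Jiang [13] estimate gradients of log-occupancies by regression. We know of no earlier bound on the *linear* dimension of backward GVFs beyond the $\varepsilon^{-O(d)}$ that a direct covering gives.

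The scale $\sqrt d$ is familiar from work on the log-rank conjecture [16, 19], which finds one large monochromatic rectangle in a Boolean matrix. Barak, Kothari and Steurer [3] obtain a version for real matrices by reweighting. Our problem requires a whole partition of unity, and the exact constant in the exponent. Our reweighting is inspired by these works, by stochastic localization [9] and by positive random features [4]. We also use Maurey's sampling method [18], Clarkson's method of sampling and triangulating [5], and the usual spectral route to dimension lower bounds [15]. The rigidity proof ends with a computation modeled on the Peirce decomposition of a Jordan algebra [10].

## 2 Markov Decision Process and General Value Function

Let $\mathcal S$ and $\mathcal A$ be finite, and let $\mathcal U\subseteq\mathbb R^{\mathcal S}$ be a subspace of dimension at most $d$. An MDP is *on $\mathcal U$* if $\mathsf P(\cdot|s,a)\in\mathcal U$ for all $(s,a)$. Thus a basis of $\mathcal U$ is a set of density features. Let $\mathcal P$ be the set of probability vectors in $\mathcal U$. Every stationary distribution of a policy $\pi$ has the form $\mu_\pi(s,a)=q(s)\pi(a|s)$ with $q\in\mathcal P$. We write $\|\cdot\|_{\mu_\pi}$ for the norm of $L^2(\mu_\pi)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

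### 2.1 Forward General Value Function

A forward GVF with signal $B$ and discount $\gamma\in(0,1)$ solves $G=B+\gamma\mathsf P_\pi G$. The signal is observed, so only the second term has to be represented. This term lies in the column space of $\mathsf P$, which has dimension at most $d$ and does not depend on $\pi$ or $B$.

### 2.2 Backward General Value Function

A backward GVF solves $\hat G=B+\gamma\hat{\mathsf P}_\pi\hat G$, where $\hat{\mathsf P}_\pi$ is the time reversal of the stationary chain. By Bayes' rule,

$$
(\hat{\mathsf P}_\pi G)(s,a)=\frac{u(s)}{q(s)},\qquad u=\sum_{\bar s,\bar a}\mu_\pi(\bar s,\bar a)\,G(\bar s,\bar a)\,\mathsf P(\cdot|\bar s,\bar a). \tag{1}
$$

Here $u\in\mathcal U$ and $|u|\le\|G\|_\infty\,q$. States with $q(s)=0$ play no role.

## 3 Linear Representation of Backward GVFs: Formulation and Approach

### 3.1 Problem Formulation

**Definition 1.** A subspace $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ is *$\varepsilon$-expressive* for $\mathcal U$ if

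$$
\min_{f\in\mathcal F}\|\hat G-B-f\|_{\mu_\pi}\le\varepsilon
$$

for every MDP on $\mathcal U$, every $\pi$ and $\mu_\pi$, and every backward GVF with $\|\hat G\|_\infty\le1$. Let $K_d(\varepsilon)$ be the supremum over $(\mathcal S,\mathcal A,\mathcal U)$ of the least dimension of such a space. The *feature exponent* is

$$
\kappa(d)=\limsup_{\varepsilon\to0}\frac{\log K_d(\varepsilon)}{\log(1/\varepsilon)}.
$$

This mirrors a linear MDP, in which one factor of $\mathsf P$ is known and the other is not. Theorem 2 also treats a fully known MDP in which only the policy varies.

Our upper bounds approximate (1) for every $G$ with $\|G\|_\infty\le1$. After rescaling, the same features therefore serve the bootstrap term of every level and coordinate of a bounded backward GVF with causal filtering [22, Definition 2].

### 3.2 Partitions of Unity

By (1), the task is to approximate $1/q$. Stack the candidates for $q$ as the rows of a matrix $\mu$. A *product function* is a function $h(x,y)=f(x)g(y)$ with $f,g\ge0$, written $f\otimes g$. A *scaling* of $\mu$ is its entrywise product with a product function. If the constant $1$ is close to a sum of few scalings of $\mu$, then $1/\mu$ is close to a matrix of low rank.

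**Definition 2.** Let $\theta\in(0,1]$, $p=1+\theta$ and $L\ge1$. The pair $(\theta,L)$ is *admissible in rank $d$* if the following holds for every finite probability matrix $\mu$ with positive entries and rank at most $d$. There is a finitely supported random pair $(h,W)$, where $h$ is a product function and $W$ is a scaling of $\mu$, such that

$$
\|h\|_{L^p(\mu)}=1,\qquad W\le L,\qquad L\,\mathbb E[hW]=1\quad\text{entrywise}.
$$

Sampling from this partition of unity gives $\kappa(d)\le2/\theta$ (Lemma 6). The main work is to find how large $\theta$ can be.

## 4 Main Theorems

Write $r=\sqrt d$. We begin with two propositions on admissible pairs.

**Proposition 1 (Partition of unity).** *For $d\ge9$ and $0<\eta\le1/2$, the pair $\big(\frac{2(1-\eta)}{r-1},\frac{16d}{\eta}\big)$ is admissible in rank $d$.*

**Proposition 2 (Rigidity).** *If $d\ge10$ is not a perfect square, some pair with $\theta>\frac2{r-1}$ is admissible in rank $d$.*

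Proposition 1 rests on an inequality for singular values. If its threshold cannot be passed, a limiting model attains equality and keeps doing so under a random reweighting. Differentiating this equality twice forces $2(r-1)$ to be an integer.

**Theorem 1 (Upper bound).** *For $d\ge9$ and $0<\varepsilon\le1/2$,*

$$
K_d(\varepsilon)\le\left(\frac{Cd^4\log^3(d/\varepsilon)}{\varepsilon}\right)^{\sqrt d-1}.
$$

For a scalar backward GVF, add $B$ to these features. The bound of [21], applied to the reversed chain, shows that the unconstrained population fixed point of GenTD then has error at most $\varepsilon/(1-\gamma)$ for every target policy.

**Theorem 2 (Lower bound).** *For $n\ge2$ and $0<\varepsilon\le c$,*

$$
K_{n^2}(\varepsilon)+1\ \ge\ \frac c\varepsilon\prod_{j=1}^{n-2}\Big(1+\frac c{j\varepsilon}\Big)\ \ge\ \Big(\frac c{n\varepsilon}\Big)^{n-1}. \tag{2}
$$

*The same bound holds in one known MDP of rank at most $n^2+1$, with one signal and $\gamma=1/2$, when only the policy varies. In that MDP it also holds for one coordinate of $\nabla\log\mu_\pi$.*

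At $\varepsilon=c/n$ the bound is exponential in $n$. Hence no feature dimension polynomial in $d$ and $1/\varepsilon$ suffices, whichever algorithm fits the weights.

**Theorem 3 (Feature exponent).** *For every $d\notin\{5,6,7,8\}$,*

$$
\kappa(d)\le\sqrt d-1,\qquad\text{with equality if and only if } d \text{ is a perfect square.}
$$

*Moreover $\kappa(2)=0$, $\kappa(3)=2/3$, and $\kappa(d)\ge\lfloor\sqrt d\rfloor-1$ for every $d$.*

For $5\le d\le8$ we prove only that $1\le\kappa(d)\le2$.

The power law does not occur in latent variable models [1]. If all rows of $\mathsf P$ are mixtures of $d$ known distributions, $O_d(\log^{2d}(1/\varepsilon))$ features suffice (Lemma 8).

**Comparison between GenTD and GTD.** GTD measures error under the behavior distribution $D$, and GenTD measures it under $\mu_\pi$. Xu et al. discuss how this choice affects the fixed point. It also affects how many features are needed.

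**Example 1.** *For $n\ge2$ and $0<\varepsilon\le c$, there are a family of MDPs and policies on one space $\mathcal U$ of dimension at most $n^2$, and one distribution $D$ with $\mu_\pi/D\le2n$ throughout the family, such that error $\varepsilon$ in $\|\cdot\|_D$ requires at least $(c/(n\varepsilon^2))^{n-1}-1$ features.*

## 5 Conclusion

In a low-rank MDP, forward GVFs need $d$ linear features. Backward GVFs need a power of $1/\varepsilon$, whose exponent is $\sqrt d-1$ in square ranks. The obstruction is linearity, since (1) is an exact nonlinear representation with $2d$ parameters.

Our upper bounds are existence results, and the gap in Proposition 2 is not explicit. The exact exponent for non-square $d\ge5$ remains open, as does the growth of $K_d(\varepsilon)$ in $d$ at fixed $\varepsilon$.

# Supplementary Materials

## A Proofs of Propositions 1 and 2

### A.1 Supporting Lemmas

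Let $\nu$ be a probability measure on $X\times Y$ with marginals $\alpha,\beta$. Its *normalized kernel* is $k=d\nu/d(\alpha\otimes\beta)$. As an operator from $L^2(\beta)$ to $L^2(\alpha)$, this is a conditional expectation. Its top singular value is therefore $1$, attained on constants.

For a kernel $W$ of rank at most $d$, let $\|W\|_*$ be the sum of its singular values. Multiplying the singular functions by the square roots of the singular values gives a *balanced factorization* $W=\langle a(x),b(y)\rangle$. It satisfies

$$
\mathbb E_\nu|a|^2=\mathbb E_\nu|b|^2=\|W\|_*,\qquad \mathbb E_\nu|a-b|^2=2\|W\|_*-2\,\mathbb E_\nu W. \tag{3}
$$

**Lemma 1.** *If $(\theta,L)$ is not admissible in rank $d$, there are a positive probability matrix $\nu$ of rank at most $d$ and a linear functional $\Lambda$ such that*

$$
\Lambda(1)=1,\qquad\Lambda(h)\le\|h\|_{L^p(\nu)}\quad\text{for all product functions }h, \tag{4}
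$$

*and $\Lambda(W)<1/L$ for every scaling $W\le L$ of $\nu$.*

*Proof.* Let $\mu$ violate Definition 2. The allowed matrices $hW$ form a compact set containing $0$, and its convex hull misses the constant $1/L$. Hence some linear functional satisfies $\Lambda_0(hW)<\Lambda_0(1)/L$ on this set. In particular $\Lambda_0(1)>0$.

Let $h_0$ maximize $\Lambda_0$ over product functions of unit norm, so that $\Lambda_0(h_0)\ge\Lambda_0(1)$. On the rectangle where $h_0>0$, take $\nu=h_0^p\mu$ and $\Lambda(V)=\Lambda_0(h_0V)/\Lambda_0(h_0)$. ∎

**Lemma 2.** *If (4) holds and $W$ has a bounded balanced factorization, then $\Lambda(W)\ge p\,\mathbb E_\nu W-\theta\|W\|_*$.*

*Proof.* For small $\tau$, apply (4) to $h=(1+\tau a_i)(1-\tau b_i)$. Use $\|h\|_p\le1+(\mathbb E_\nu h^p-1)/p$ and average over $\pm\tau$. This gives

$$
1-\tau^2\Lambda(a_ib_i)\le1-\tau^2\,\mathbb E_\nu a_ib_i+\tfrac\theta2\tau^2\,\mathbb E_\nu(a_i-b_i)^2+O(\tau^3).
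$$

Compare the coefficients of $\tau^2$, sum over $i$, and use (3). ∎

**Lemma 3.** *Let $\sigma=1/(r+1)$. For all real $\sigma_1,\dots,\sigma_d$,*

$$
\sum_{i=1}^d\big(2\sigma_i-(r+1)\sigma_i^2\big)\le2r(1-\sigma_1)-(r+1)\sum_{i\ge2}(\sigma_i-\sigma)^2.
$$

*Proof.* By concavity, the first term is at most $1-r+2r(1-\sigma_1)$. Each other term equals $\sigma-(r+1)(\sigma_i-\sigma)^2$, and $(d-1)\sigma=r-1$. ∎

### A.2 Proof of Proposition 1

Suppose the pair is not admissible, and take $\nu,\Lambda$ from Lemma 1. Let $e_i(x),e_i'(y)$ be the at most $d$ pairs of singular functions of $k$. Put

$$
X_0=\Big\{\sum_ie_i^2\le L\Big\},\qquad Y_0=\Big\{\sum_ie_i'^2\le L\Big\},\qquad W=k\,\mathbf 1_{X_0\times Y_0}.
$$

Then $W$ is a scaling of $\nu$, and $W\le L$ by Cauchy–Schwarz.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $W$. Testing on constants and using Markov's inequality gives $\sigma_1\ge\nu(X_0\times Y_0)\ge1-2d/L$. Also $\mathbb E_\nu W=\mathbb E_{\alpha\otimes\beta}W^2=\sum_i\sigma_i^2$. Since $\theta r\le3$, Lemmas 2 and 3 give

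$$
\Lambda(W)\ge\eta\sum_i\sigma_i^2-\frac\theta2\sum_i\big(2\sigma_i-(r+1)\sigma_i^2\big)\ge\eta\Big(1-\frac{4d}L\Big)-\frac{6d}L\ge\frac\eta2.
$$

This contradicts $\Lambda(W)<1/L$. ∎

### A.3 Proof of Proposition 2

Let $d\ge10$, $\theta=2/(r-1)<1$ and $p=1+\theta$. Assume that no pair with a larger first coordinate is admissible. We show that $d$ is a square.

**Step 1: a limiting model.** Take $\theta_j\downarrow\theta$ and $L_j\to\infty$, and obtain $(\nu_j,\Lambda_j)$ from Lemma 1. Push both forward to $\mathbb R^d\times\mathbb R^d$ by a balanced factorization of the normalized kernel. Then $\nu_j=\langle x,y\rangle\,\alpha_j(dx)\beta_j(dy)$, and the marginals $\alpha_j,\beta_j$ have second moments at most $d$.

Along a subsequence the marginals converge weakly to measures $\alpha,\beta$ with finite second moments. Let $X,Y$ be their supports. The moment bound gives $\int f(x)x\,d\alpha_j\to\int f(x)x\,d\alpha$ for bounded continuous $f$, and likewise for $\beta_j$. It follows that $k=\langle x,y\rangle$ is nonnegative on $X\times Y$ and that $\nu=k\,(\alpha\otimes\beta)$ has marginals $\alpha,\beta$. Also $\|h\|_{L^{1+\theta_j}(\nu_j)}\to\|h\|_{L^p(\nu)}$ for bounded continuous product functions $h$.

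For $0\le f,g\le1$, the identity $1=f\otimes g+(1-f)\otimes g+1\otimes(1-g)$ and (4) give $|\Lambda_j(f\otimes g)|\le1$. A limit along an ultrafilter therefore defines a bounded bilinear form $\Lambda$ on bounded continuous functions. It satisfies (4) for such functions, and

$$
\Lambda\big((f\otimes g)\,k\big)\le0\quad\text{for continuous, compactly supported }f,g\ge0. \tag{5}
$$

The form depends only on restrictions to $X$ and $Y$. To see this, let $0\le f,g\le1$ with $f=0$ on $X$. By (4), both $\Lambda(f\otimes g)$ and $\Lambda(f\otimes(1-g))$ are nonpositive. Their sum is $1-\Lambda((1-f)\otimes1)\ge0$, so both vanish. Linearity and symmetry give the claim.

**Step 2: equality conditions.** Lemma 2 and (5) give

$$
2\|W\|_*\ge(r+1)\,\mathbb E_\nu W\qquad\text{for }W=(f\otimes g)\,k. \tag{6}
$$

Let $f,g\uparrow1$. Then $W\to k$ in $L^2(\alpha\otimes\beta)$ with bounded rank, so (6) holds for $k$. By Lemma 3 it holds with equality, and the singular values of $k$ are $1,\sigma,\dots,\sigma$. With $m=d-1$, this means

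$$
k=1+\sigma\langle\phi(x),\psi(y)\rangle, \tag{7}
$$

where $\phi,\psi\in\mathbb R^m$ are centered and have identity covariance.

The origin is interior to the convex hull of $\psi(Y)$, so $k\ge0$ forces $\phi$ to be bounded. As $k$ has rank $d$, the point $x$ is an invertible linear image of $(1,\phi(x))$. Hence $X$ is compact, and so is $Y$. Thus (5) and (6) hold for all continuous $f,g\ge0$.

Apply (6) to $W=(1+\tau\chi(x))k$, with $\chi$ continuous. At $\tau=0$ the derivative of $\|W\|_*$ is $\mathbb E_\alpha[\chi(1+\sigma|\phi|^2)]$, and that of $\mathbb E_\nu W$ is $\mathbb E_\alpha[\chi(1+\sigma^2|\phi|^2)]$. Since equality holds at $\tau=0$, we get $2(1+\sigma|\phi|^2)=(r+1)(1+\sigma^2|\phi|^2)$. Solving, and arguing symmetrically on $Y$,

$$
|\phi|^2=m\ \text{ on }X,\qquad|\psi|^2=m\ \text{ on }Y. \tag{8}
$$

For a positive continuous product function $h$, let $\nu_h\propto h^p\nu$, with normalized kernel $k_h$. This kernel is a positive continuous scaling of $k$. Call $h$ *tight* if $\Lambda(h)=\|h\|_{L^p(\nu)}$. For tight $h$, the measure $\nu_h$ and the functional $V\mapsto\Lambda(hV)/\Lambda(h)$ again satisfy (4) and (5). So (7) and (8) hold for $k_h$ as well.

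**Step 3: a diffusion of tight functions.** Use $\phi,\psi$ to identify $X,Y$ with subsets of a sphere in $\mathbb R^m$. Let $\mathcal H$ be a Sobolev space of order greater than $m/2$ on this sphere. It is a Hilbert space and a Banach algebra of continuous functions.

Let $h=f\otimes g$ with $(f,g)$ near $(1,1)$ in $\mathcal H^2$. The column space of $k_h$ is spanned by $1$ and the coordinates of

$$
\frac{\phi}{1+\sigma\langle\phi,\bar\psi\rangle},\qquad\text{where }\bar\psi=\frac{\mathbb E_\beta[g^p\psi]}{\mathbb E_\beta[g^p]}.
$$

Center and whiten this vector under $\nu_h$, and do the same on $Y$. Then rotate the second vector by the orthogonal polar factor of the cross-covariance. We obtain centered isotropic vectors $\phi_h,\psi_h\in\mathcal H^m$, smooth in $(f,g)$, with

$$
k_h=1+\phi_h^\top\Sigma_h\psi_h,\qquad\Sigma_h\text{ symmetric positive definite}.
$$

These properties determine $\phi_h,\psi_h$ on $X,Y$ up to a common orthogonal map. The factors $a_h=(1,\Sigma_h^{1/2}\phi_h)$ and $b_h=(1,\Sigma_h^{1/2}\psi_h)$ satisfy (3) for $k_h$ and $\nu_h$.

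Let $Z$ be a Brownian motion in $\mathbb R^d$. Starting from $(1,1)$, solve

$$
df=f\,\langle a_h,dZ\rangle,\qquad dg=-g\,\langle b_h,dZ\rangle
$$

until the exit time from a small ball in $\mathcal H^2$. The coefficients are locally Lipschitz, so a continuous solution exists and Itô's formula applies [6]. It gives

$$
dh=h\,\langle a_h-b_h,dZ\rangle-hk_h\,dt.
$$

By (5), $\Lambda(h)$ has nonnegative drift. By (3) and Lemma 3, the drift of $\mathbb E_\nu h^p$ is

$$
\frac{p\theta}2\,\mathbb E_\nu[h^p]\,\big(2\|k_h\|_*-(r+1)\,\mathbb E_{\nu_h}k_h\big)\le0.
$$

Its concave increasing function $\|h\|_p$ is therefore a supermartingale. Hence $\|h\|_p-\Lambda(h)$ is a nonnegative supermartingale that starts at zero. It stays at zero, so $h$ is tight along the whole path.

**Step 4: differentiating the equalities.** For $v\in\mathbb R^m$, let $\partial_v$ denote differentiation in the direction

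$$
\partial_v\log f^p=\langle\phi_h,v\rangle,\qquad\partial_v\log g^p=-\langle\psi_h,v\rangle.
$$

Along the path $\Sigma_h=\sigma I$, so these are noise directions of the diffusion. If a smooth function of $(f,g)$ vanishes along the path, its martingale part vanishes. By continuity, so does each of its derivatives $\partial_v$. We may therefore differentiate, repeatedly, any identity that holds along the path. For identities indexed by points of $X$ or $Y$, use a countable dense set and continuity.

We drop the subscript $h$ and write $\phi_v=\langle\phi,v\rangle$. Let $T=\mathbb E\phi^{\otimes3}$ and $M=\mathbb E\phi^{\otimes4}$, and let $T',M'$ be the same moments of $\psi$. A subscript $v$ on a tensor denotes contraction with $v$.

Take a step of size $\tau$ in direction $v$, and work to first order. By (7), the two marginals are multiplied by $1+\tau(1-\sigma)\phi_v$ and $1-\tau(1-\sigma)\psi_v$. The normalized kernel becomes

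$$
k\,\big(1+\tau\sigma(\phi_v-\psi_v)\big)=1+\sigma\big\langle\phi+\tau(\sigma\phi_v\phi-v),\ \psi-\tau(\sigma\psi_v\psi-v)\big\rangle.
$$

Put $\varrho=(1+\sigma)/2$. Under the new marginals, the two vectors on the right are centered, with covariances $I+2\tau\varrho T_v$ and $I-2\tau\varrho T_v'$. Whitening them gives $\partial_v\Sigma=\sigma\varrho(T_v-T'_v)$. Since $\Sigma=\sigma I$ along the path, $T=T'$ there, and

$$
\partial_v\phi=\sigma\phi_v\phi-v-\varrho T_v\phi,\qquad\partial_v\psi=-(\sigma\psi_v\psi-v-\varrho T_v\psi). \tag{9}
$$

These formulas hold up to a common infinitesimal rotation. Such a rotation does not affect the derivative of a vanishing tensor, so we omit it.

Differentiate (8) and use $\sigma m=r-1$. This gives

$$
\varrho T_\phi\phi=(r-2)\phi\ \text{ on }X,\qquad\varrho T_\psi\psi=(r-2)\psi\ \text{ on }Y. \tag{10}
$$

We claim that $\partial_vT=0$. By (9) and the change of marginals,

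$$
\partial_vT=(1+2\sigma)M_v-R_v,\qquad\partial_vT'=-(1+2\sigma)M'_v+R_v.
$$

Here $R_v$ collects the terms coming from $v+\varrho T_v\phi$, and it depends only on $v$ and $T$. The two derivatives are equal, so each equals their average:

$$
\partial_vT=\Delta_v,\qquad\Delta=\tfrac12(1+2\sigma)(M-M').
$$

By (8) and (10), $T(\phi,\phi,\phi)$ is constant along the path. Moreover $T(\phi,\phi,\partial_v\phi)$ is a multiple of $\langle\phi,\partial_v\phi\rangle=0$. Hence $\Delta(v,\phi,\phi,\phi)=0$ on $X$ for every $v$. Taking $v=\phi(x)$ and averaging gives $\langle\Delta,M\rangle=0$. In the same way $\langle\Delta,M'\rangle=0$. Thus $\Delta=0$, which proves the claim.

**Step 5: a multiplicity.** Fix $x\in X$, and consider the symmetric matrix $Q=\varrho T_{\phi(x)}$. By (10), it has eigenvalue $r-2$ on $\phi(x)$. Differentiate (10) in a direction $v\perp\phi(x)$. Using (9) and $\partial_vT=0$, we get

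$$
\big(2Q-(r-2)I\big)(I+Q)\,v=0.
$$

So on $\phi(x)^\perp$ the eigenvalues of $Q$ are $(r-2)/2$, with some multiplicity $j$, and $-1$, with multiplicity $d-2-j$. Since $|\phi|^2$ is constant and $\mathbb E\phi=0$, the trace of $Q$ is zero:

$$
(r-2)+\frac{j(r-2)}2-(d-2-j)=0.
$$

This gives $j=2(r-1)$. Hence $\sqrt d$ is rational, and $d$ is a perfect square. ∎

## B Proof of Theorem 1

### B.1 Supporting Lemmas

Throughout, $0<\varepsilon\le1/2$ and $\ell=\log(d/\varepsilon)$.

**Lemma 4.** *Let $\mathcal G\subseteq\mathbb R^{\mathcal S}$ be a subspace. Suppose that for every $q\in\mathcal P$ there are a vector $x\ge q$ and a function $A\in\mathcal G$ with*

$$
\|x-q\|_1\le\varepsilon^2/4,\qquad\sum_sx(s)\big(1-x(s)A(s)\big)^2\le\varepsilon^2/4.
$$

*Then $\operatorname{span}\{uA:u\in\mathcal U,\ A\in\mathcal G\}$ is $\varepsilon$-expressive and has dimension at most $d\dim\mathcal G$.*

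*Proof.* If $|u|\le q$, then $|u/q-uA|\le(1-q/x)+|1-xA|$ wherever $q>0$. Since $q(1-q/x)^2\le x-q$, each term on the right has $L^2(q)$ norm at most $\varepsilon/2$. Now apply (1). ∎

**Lemma 5.** *Let $(\theta,L)$ be admissible, and let $\mu$ be as in Definition 2, with second marginal $\mu_Y$. Put $\Gamma=\max_{x,y}\mu_Y(y)/\mu(x,y)$. For every integer $N\ge1$ there is a matrix $A$ of rank at most $N(\log_2(N\Gamma)+2)$ such that $\mathbb E_\mu(1-\mu A)^2\le4L^4N^{-\theta}$, with the product taken entrywise.*

*Proof.* Write each $h$ as $f\otimes g$ with $\|g\|_{L^p(\mu_Y)}=1$. Then $1=\mathbb E_\mu h^p\ge f(x)^p/\Gamma$, so $f\le\Gamma$. Where $f>0$, let $f^+$ be the least power of two that is at least $f$. Set

$$
\bar h=h\,\mathbf 1\{f\ge1/N\}\,\mathbf 1\{f^+g\le2N\}.
$$

Since $f^+$ takes at most $\log_2(N\Gamma)+2$ values on $\{f\ge1/N\}$, this number bounds the rank of $\bar h$. Also $\bar h\le2N$, and $\bar h\ne h$ only where $f<1/N$ or $h>N$. Therefore

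$$
\mathbb E_\mu(h-\bar h)\le2N^{-\theta},\qquad\mathbb E_\mu\bar h^2\le2N^{1-\theta}.
$$

Draw $N$ independent pairs and put $A=\frac LN\sum_j\bar h_jW_j/\mu$. Each $W_j/\mu$ has rank at most one, so $A$ has the stated rank.

The bias $1-\mathbb E[\mu A]=L\,\mathbb E[(h-\bar h)W]$ lies in $[0,1]$ entrywise. Its mean square under $\mu$ is thus at most its mean, which is at most $2L^2N^{-\theta}$. The mean variance of $\mu A$ is at most $2L^4N^{-\theta}$. Some draw attains the sum of these two bounds. ∎

**Lemma 6.** *If $(\theta,L)$ is admissible in rank $d$ and $N=\lceil(8L^2/\varepsilon)^{2/\theta}\rceil$, then $K_d(\varepsilon)\le Cd^2\ell\,N(d\ell+\log N)$. In particular $\kappa(d)\le2/\theta$.*

*Proof.* Discard the states on which all of $\mathcal P$ vanishes. Choose a basis $\{q_i\}\subset\mathcal P$ of $\operatorname{span}\mathcal P$ with maximal determinant. By Cramer's rule, every $q\in\mathcal P$ equals $\sum_it_iq_i$ with $|t_i|\le1$ [2].

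Put $\zeta=\varepsilon^2/(8d)$ and $\bar q=\sum_iq_i$. Replacing each $t_i$ by $\zeta(\lceil t_i/\zeta\rceil+1)$ gives a vector $x$ with

$$
q+\zeta\bar q\le x\le q+2\zeta\bar q\le2\bar q,\qquad\|x-q\|_1\le\varepsilon^2/4.
$$

These vectors form a set $\mathcal X$ of size at most $(3/\zeta)^d$.

For a nonempty $\mathcal X'\subseteq\mathcal X$, let $\mu(x,s)\propto x(s)$ on $\mathcal X'\times\mathcal S$. The normalizing constant is at most $2|\mathcal X'|$, and $\Gamma\le2|\mathcal X|/\zeta$. Lemma 5 gives functions $A_x$, all in one space of dimension at most $CN(d\ell+\log N)$, such that

$$
\sum_{x\in\mathcal X'}\sum_sx(s)\big(1-x(s)A_x(s)\big)^2\le|\mathcal X'|\,\varepsilon^2/8.
$$

At least half of $\mathcal X'$ then meets the second condition of Lemma 4. Remove these vectors and repeat. After at most $Cd\ell$ rounds none remain. Apply Lemma 4 to the sum of the resulting spaces. ∎

### B.2 Proof of Theorem 1

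Use Proposition 1 with $\eta=1/\ell$, so that $L=16d\ell$ and $2/\theta=(r-1)(1+\frac1{\ell-1})$. The quantity $(8L^2/\varepsilon)^{1/(\ell-1)}$ is bounded by an absolute constant. Hence $N\le(Cd^2\ell^2/\varepsilon)^{r-1}$, and Lemma 6 gives $K_d(\varepsilon)\le Cd^3\ell^2N$. Since $r-1\ge2$, the prefactor is at most $(Cd^2\ell)^{r-1}$. ∎

## C Proofs of Theorem 2 and Example 1

### C.1 Supporting Lemma

Let $\omega$ be the uniform probability measure on lines in $\mathbb C^n$, represented by unit vectors. For $0<\delta\le1/2$, put

$$
v(x,y)=n|\langle x,y\rangle|^2,\qquad F=\frac\delta{\delta+v},\qquad\Theta=\frac1{96\delta},\qquad\Pi=\prod_{j=1}^{n-2}\Big(1+\frac\Theta j\Big).
$$

**Lemma 7.** *Every kernel of rank at most $c\,\Theta\Pi$ has squared distance at least $c\delta$ from $F$ in $L^2(\omega\otimes\omega)$.*

*Proof.* The variable $v$ has the nonincreasing density $w(v)=\frac{n-1}n(1-v/n)^{n-2}\le1$ on $[0,n]$. Its orthonormal polynomials $p_m$ are multiples of the Jacobi polynomials $P_m^{(n-2,0)}(2v/n-1)$. We use three classical facts.

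1. For $\mathcal L=v(1-v/n)\partial^2+(1-v)\partial$, we have $\mathcal Lp_m=-\lambda_mp_m$ with $\lambda_m=m(m+n-1)/n$. Also $|p_m(n)/p_m(0)|=\binom{m+n-2}m$ [20, Chapter IV].
2. The kernels $p_m(n)\,p_m(v(x,y))$ are projections onto mutually orthogonal subspaces, of dimensions $p_m(n)^2$ [7].
3. Since $w$ is nonincreasing, $\sqrt w\,|p_m|$ is largest at $v=0$ [20, Theorem 7.2].

Write $F=\sum_mF_mp_m$. Differentiation gives $|\mathcal LF|\le3\delta/(\delta+v)^2+1$. On $[0,\delta]$ we have $(1-v/n)w\ge1/4$. Hence

$$
\sum_mF_m^2\le\delta,\qquad\sum_m\lambda_mF_m^2=\int v\Big(1-\frac vn\Big)F'^2\,w\,dv\ge\frac1{48},\qquad\sum_m\lambda_m^2F_m^2\le\frac9\delta.
$$

The first two bounds give $\sum_{\lambda_m>\Theta}\lambda_mF_m^2\ge1/96$. By Cauchy–Schwarz,

$$
\sum_{\lambda_m>\Theta}F_m^2\ge\frac\delta{9\cdot96^2}. \tag{11}
$$

By fact 3 and $\int\sqrt w\,dv\le2$, we have $\lambda_m|F_m|\le|p_m(0)|\int|\mathcal LF|\sqrt w\,dv\le5|p_m(0)|$. Pairing the factors $j$ and $n-1-j$ shows that, for $\lambda_m>\Theta$,

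$$
\binom{m+n-2}m^2=\prod_{j=1}^{n-2}\Big(1+\frac{n\lambda_m}{j(n-1-j)}\Big)\ge\Pi.
$$

So on the subspaces with $\lambda_m>\Theta$, each squared singular value $F_m^2/p_m(n)^2$ is at most $25/(\Theta^2\Pi)$. Compress both kernels to these subspaces. By the Eckart–Young theorem, a kernel of rank $K$ removes at most $25K/(\Theta^2\Pi)$ from the sum in (11). This is less than half of that sum when $K\le c\,\Theta\Pi$. ∎

### C.2 Proof of Theorem 2

Partition the space of lines into finitely many cells of small diameter and positive measure, and let $\mathcal S$ be the set of cells. Let $\mathcal U$ consist of the vectors $s\mapsto\int_sy^*Hy\,d\omega(y)$ with $H$ Hermitian. It has dimension at most $n^2$. It contains the distribution $\omega(s)$ and all the distributions $P_x(s)=\int_sv(x,y)\,d\omega(y)$.

For each $x$, consider the following MDP with two actions. From any state, action $0$ draws the next state from $P_x$, and action $1$ draws it from $\omega$. Let $\pi(1|s)=\delta/(1+\delta)$, $B(s,a)=a/2$ and $\gamma=1/2$. Then $\|\hat G\|_\infty\le1$ and $q=(P_x+\delta\omega)/(1+\delta)$.

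Given the present state $s$, the previous action was $1$ with probability

$$
F_x(s)=\frac{\delta\omega(s)}{P_x(s)+\delta\omega(s)}.
$$

Earlier actions are independent of the present state and action. Therefore

$$
\hat G-B=\tfrac14F_x+\text{constant},\qquad\mu_\pi(s,0)\ge\tfrac49\,\delta\,\omega(s). \tag{12}
$$

Let $\mathcal F$ be $\varepsilon$-expressive, with dimension $K$. By (12), every $F_x$ is within $6\varepsilon/\sqrt\delta$ in $L^2(\omega)$ of the span of $1$ and $\{f(\cdot,0):f\in\mathcal F\}$. Choose the cells so small that $F_x$ is uniformly within $\varepsilon$ of $F(x,\cdot)$. Projecting each $F(x,\cdot)$ onto that span gives a kernel of rank at most $K+1$, at squared distance at most $49\varepsilon^2/\delta$ from $F$. Take $\delta=C\varepsilon$ with $C$ large. Lemma 7 then forces $K+1>c\,\Theta\Pi$, which proves (2).

**A single known MDP.** Add a state $o$. Use one action $x$ for a representative of each cell, together with the action $1$. From $o$, stay with probability $1/2$. Otherwise move according to $P_x$ under action $x$, or according to $\omega$ under action $1$. Every other state leads to $o$. The transition matrix has rank at most $n^2+1$.

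Let $B=\frac12\mathbf 1_{(o,1)}$ and $\gamma=1/2$. At $o$, the policy $\pi_x$ plays $1$ with probability $\delta/(1+\delta)$ and $x$ otherwise. Elsewhere it plays $1$. For $s\in\mathcal S$ we then have $\mu_{\pi_x}(s,1)=q(s)/3\ge\frac29\delta\omega(s)$.

The predecessor of $s$ is always $o$, so the Markov property gives $\hat G(s,1)=\frac14F_x(s)+\text{constant}$. The logit of action $1$ at $o$ is $\log\delta$, and

$$
\frac{\partial}{\partial\log\delta}\log\mu_{\pi_x}(s,1)=F_x(s)-\frac\delta{1+\delta}.
$$

For small enough cells, the preceding argument applies to both functions, with $x$ replaced by its representative and with adjusted constants. ∎

### C.3 Proof of Example 1

In the two-action family, take $D(s,a)=\omega(s)/2$. Then $\mu_\pi/D\le2n$. Error $\varepsilon$ in $\|\cdot\|_D$ gives a kernel of rank at most $K+1$ at squared distance at most $49\varepsilon^2$ from $F$. Apply Lemma 7 with $\delta=C\varepsilon^2$. ∎

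## D Proof of Theorem 3

### D.1 Supporting Lemma

Write $z^+$ and $z^-$ for the positive and negative parts of a vector $z$.

**Lemma 8.** *Suppose that the stationary state distributions under consideration are covered by $M$ simplices. Suppose each simplex has at most $d$ vertices $z$, each with $\sum_sz(s)=1$ and $\|z^-\|_1\le\varepsilon^2/8$. Then $O_d(M\log^{2d}(1/\varepsilon))$ features suffice for error $\varepsilon$.*

*Proof.* Let $q=\sum_it_iz_i$ lie in one of the simplices. Put $\zeta=\varepsilon^2/(16d)$ and $x=\sum_i(t_i+\zeta)z_i^+$. Then $x\ge q$ and $\|x-q\|_1\le\varepsilon^2/4$.

Round each $t_i+\zeta$ up to a power of two. This gives a vector $x_0$ with $x_0/2\le x\le x_0$, and there are $O_d(\log^d(1/\varepsilon))$ possibilities for $x_0$ per simplex. With $J=\lceil\log_2(4/\varepsilon)\rceil$, set

$$
A=\frac1{x_0}\sum_{j<J}\Big(1-\frac x{x_0}\Big)^j
$$

on the support of $x_0$, and $A=0$ elsewhere. Then $|1-xA|\le\varepsilon/4$ on that support. For fixed $x_0$, the function $x_0A$ is a polynomial of degree less than $J$ in the ratios $z_i^+/x_0$. So these functions $A$ span at most $J^d$ dimensions. Apply Lemma 4 to the distributions under consideration. ∎

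### D.2 Proof of Theorem 3

The function $\kappa$ is nondecreasing, so Theorem 2 gives $\kappa(d)\ge\lfloor\sqrt d\rfloor-1$.

**Ranks $d\ge9$.** Theorem 1 gives $\kappa(d)\le\sqrt d-1$, and hence equality for squares. For non-squares, Proposition 2 and Lemma 6 give strict inequality.

**Ranks $d\le2$.** Here $\mathcal P$ is a point or a segment, so Lemma 8 applies with $M=1$. Thus $\kappa(1)=\kappa(2)=0$.

**Upper bounds for $d=3,4$.** We may assume $\dim\mathcal P=d-1$, since otherwise the bound for a smaller rank applies. By John's theorem, choose Euclidean coordinates on the affine hull of $\mathcal P$ so that $\mathcal P$ lies between the balls of radii $1$ and $d-1$ about some $q_0\in\mathcal P$.

For large $M$, Dudley's theorem [8] gives a polytope that contains $\mathcal P$, has at most $M$ facets, and lies within distance $\xi=CM^{-2/(d-2)}$ of $\mathcal P$. Each of its points has the form $z=q+\xi(q'-q_0)$ with $q,q'\in\mathcal P$. In particular $z\ge-\xi q_0$.

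The sets $\{s:z(s)<0\}$ with $z\in\mathcal U$ have VC dimension at most $d$. By the ε-net theorem [11], there are at most $M$ states such that every $z\in\mathcal U$ that is nonnegative on them satisfies $q_0\{z<0\}\le C\log M/M$. Add these nonnegativity constraints to the polytope. The result contains $\mathcal P$ and has at most $2M$ facets, and each of its points satisfies

$$
\|z^-\|_1\le CM^{-d/(d-2)}\log M.
$$

A polytope of dimension two or three with at most $2M$ facets can be triangulated into $O(M)$ simplices. Lemma 8 now gives $\kappa(d)\le2(d-2)/d$. Hence $\kappa(3)\le2/3$ and, with Theorem 2, $\kappa(4)=1$.

**Lower bound for $d=3$.** Repeat the two-action construction of Appendix C.2 on the circle, with $v(x,y)=1-\cos(x-y)$. The space $\mathcal U$ is then generated by $1$, $\cos y$ and $\sin y$. The singular values of $F=\delta/(\delta+v)$ are its Fourier coefficients

$$
\frac{\delta\,t^{|m|}}{\sqrt{\delta^2+2\delta}}\quad(m\in\mathbb Z),\qquad t=1+\delta-\sqrt{\delta^2+2\delta}\ \ge\ 1-\sqrt{2\delta}.
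$$

For small $\delta$, at least $\delta^{-1/2}$ of them exceed $c\sqrt\delta$. So every kernel of rank at most $\delta^{-1/2}/2$ has squared distance at least $c\sqrt\delta$ from $F$. Comparing with $49\varepsilon^2/\delta$ and taking $\delta=C\varepsilon^{4/3}$ gives $K_3(\varepsilon)+1\ge c\,\varepsilon^{-2/3}$. Therefore $\kappa(3)=2/3<\sqrt3-1$. ∎
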